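\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Method}[Theorem]{Method}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Eff}{\operatorname{Eff}}

\title{Cloud Collapse: A Sharp Threshold for Exact Markov Chain Monte Carlo
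with One Round of Independent Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One would like a multiproposal MCMC algorithm to draw its $p$ proposals
independently around the current state, to evaluate the target in a single
parallel round, and to leave every target invariant. The convolutional,
multiple-try and slingshot algorithms each give up one of these properties.
We ask how well an algorithm can do if it keeps all three.

For preconditioned Crank--Nicolson proposals on an infinite-dimensional
Hilbert space, we prove that every such algorithm coincides with a reversible
single-proposal algorithm, whatever the value of $p$. We also determine which
correlation matrices between the proposals escape this collapse. For Gaussian
random walk proposals on $\RR^d$, the collapse persists up to a total
variation error of order $p^2d^{-1/2}(4/5)^{d/2}$. This scale is sharp: on
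standard Gaussian targets with unknown mean, the best achievable squared jump
distance tends to that of random walk Metropolis if and only if
$p=o(d^{1/4}(5/4)^{d/4})$. Finally, for fixed $d$, we construct an exactly
reversible slingshot whose $p\to\infty$ limit is independent sampling from the
target.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In many applications of Markov chain Monte Carlo (MCMC), nearly all of the
running time goes into evaluating the target density. Parallel hardware can
perform many evaluations at once, and multiproposal algorithms use it by
choosing the next state from a cloud of $p$ candidates
\cite{LLW00,Tje04,Cal14,GHHKM24}. The simplest design one could hope for has
three properties:
\begin{itemize}
\item[(a)] the proposals $q_1,\dots,q_p$ are drawn independently from a kernel
$Q(q_0,\cdot)$ at the current state $q_0$;
\item[(b)] the target is evaluated on this cloud and nowhere else;
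\item[(c)] the target is exactly invariant.
\end{itemize}

Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHHKM26} compare three
families of methods through their $p\to\infty$ limits, and each family lacks
one of these properties. Convolutional methods, such as multiproposal
preconditioned Crank--Nicolson (mpCN), correlate the proposals and lose (a).
Multiple-try methods, such as MTpCN, evaluate a second cloud and lose (b). The
slingshot and bubble bath algorithms lose (c). Rules with all three properties
exist, but they are unattractive. The Metropolis-type rule is a disguised
single-proposal method, and the Barker-type rule costs $O(p^2)$ and mixes
poorly in experiments \cite[Sections 3.1 and 6.2]{GHHKM26}.

Is this a defect of those two rules, or are (a)--(c) incompatible with any
gain from parallelism? We answer this by considering all selection rules at
once, reversible or not.

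\subsection*{Overview of Main Results}

We call a selection rule satisfying (b) and (c) for every target an
\emph{exact one-round rule}. It may use the positions of all the proposals and
all the density ratios, at unlimited computational cost. There are three
regimes.

\emph{Infinite dimension.} For independent pCN proposals, every exact
one-round rule has the same transition kernel as a reversible algorithm that
makes one proposal and one evaluation. In the worst case over relabelings of
the coordinates of any given target, its spectral gap is at most that of
ordinary pCN (Corollary~\ref{cor:pcn}). Theorem~\ref{thm:hilbert} gives a
necessary and sufficient condition for this collapse in terms of the
correlation matrix of the cloud. Among equicorrelated pCN clouds, only the one
used by mpCN avoids it. Thus the correlation in mpCN and the second round in
MTpCN cannot be traded for a better acceptance formula.

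\emph{Large finite dimension.} For independent Gaussian random walk proposals
on $\RR^d$, the critical number of proposals is
\begin{equation}\label{eq:pd}
p_d:=d^{1/4}(5/4)^{d/4}.
\end{equation}
At stationarity, every exact one-round rule is within $C(p/p_d)^2$ in total
variation of a single-proposal algorithm, uniformly over targets and step
sizes (Theorem~\ref{thm:tv}). On the targets $N(m,I_d)$ with $m$ unknown, the
best expected squared jump distance converges to the random walk Metropolis
value $1.325\ldots$ if and only if $p/p_d\to0$. It eventually exceeds $1.73$
when $p/p_d\to\infty$ (Theorem~\ref{thm:threshold}).

\emph{Infinitely many proposals.} For fixed $d$ the obstruction disappears. A
randomized version of the slingshot satisfies (a)--(c), costs $O(p)$, and
still converges to independent sampling as $p\to\infty$
(Theorem~\ref{thm:sling}). The limits $p\to\infty$ and $d\to\infty$ therefore
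do not commute.

The negative results come from one principle, Theorem~\ref{thm:local}. Suppose
we are shown the current state and two proposals, without labels. If we can
tell which point is the current state with error probability much smaller than
$p^{-2}$, then an exact rule can make almost no use of one proposal's density
in deciding whether to move to another.

The closest general result is due to Pozza and Zanella \cite{PZ25}. They show
that a reversible multiproposal kernel is Peskun-dominated by $p$ times a
Metropolis--Hastings kernel. For Gaussian proposals and well-conditioned
log-concave targets, they bound its spectral gap by $C(\log p+\log d)^2/d$.
Their class is larger than ours in that it allows further evaluations of the
target. For rules satisfying (a)--(c), we replace the factor $p$ by $1$,
relative to a proposal kernel independent of the target. We also remove the
logarithms on Gaussian targets up to an exponentially large $p$, and we do not
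assume reversibility.

Other earlier results concern particular algorithms. B\'edard, Douc and
Moulines \cite{BDM14} found that the second proposal of delayed rejection is
discarded with probability tending to one as $d\to\infty$, which is an
instance of the phenomenon studied here. Martino and Read \cite{MR13} observed
numerically that a multiple-try rule without reference points deteriorates as
$p$ grows. Caprio, Power and Wang \cite{CPW25} bound the benefit of each
additional try in multiple-try Metropolis. Carigi, Glatt-Holtz, Mondaini and
Senn \cite{CGHMS26} prove dimension-free mixing for mpCN and MTpCN.

Section~\ref{sec:prelim} sets up the framework and the localization principle.
Sections~\ref{sec:hilbert}, \ref{sec:finite} and \ref{sec:sling} treat the
three regimes, and Section~\ref{sec:outlook} discusses what remains open. The
main text gives statements and sketches. Complete proofs are in
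Appendix~\ref{app}.

\section{Preliminaries: one-round rules and a localization principle}
\label{sec:prelim}

Let $X$ be a Polish space with a $\sigma$-finite Borel measure $\mu_0$. A
\emph{target} is a measurable $\pi:X\to[0,\infty)$ with
$0<\int\pi\,d\mu_0<\infty$, and $\mu$ denotes the probability measure
proportional to $\pi\mu_0$. A \emph{cloud} is a Markov kernel $\cV$ from $X$
to $X^p$. We write $\bq=(q_0,\dots,q_p)$ and
\[
\cM_0(d\bq)=\mu_0(dq_0)\cV(q_0,dq_1,\dots,dq_p),\qquad
\cM(d\bq)=\mu(dq_0)\cV(q_0,dq_1,\dots,dq_p).
\]
We always assume that $q_0,\dots,q_p$ are distinct $\cM_0$-almost everywhere.

\begin{Definition}\label{def:rule}
A \emph{one-round rule} is a measurable map
$(\bq,\bt)\mapsto(\alpha_0,\dots,\alpha_p)(\bq;\bt)$ from
$X^{p+1}\times[0,\infty)^p$ to probability vectors that is continuous in
$\bt$. For a target $\pi$ and $\pi(q_0)>0$, its kernel is
\[
P_\pi(q_0,dy)=\sum_{j=0}^p\int\alpha_j(\bq;\bt^\pi)\,\delta_{q_j}(dy)\,
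\cV(q_0,dq_1,\dots,dq_p),\qquad t^\pi_i=\frac{\pi(q_i)}{\pi(q_0)}.
\]
The rule is \emph{exact} if $\mu P_\pi=\mu$ for every target.
\end{Definition}

Auxiliary randomization is allowed, since it can be integrated out in
$\alpha$.

\begin{Remark}
For the Gaussian clouds considered below, it suffices to assume invariance for
an $L^1(\mu_0)$-dense class of targets. Indeed, if $\pi_n\to\pi$ in $L^1$ and
almost everywhere, then $\bt^{\pi_n}\to\bt^\pi$ holds $\cM$-almost everywhere.
For bounded $\varphi$ we can then pass to the limit in
$\int\pi_n(q_0)\sum_j\alpha_j(\bq;\bt^{\pi_n})(\varphi(q_j)-\varphi(q_0))\,d\cM_0=0$.
One may take smooth positive densities on $\RR^d$, or $\pi=e^{-\Phi}$ with
$\Phi$ bounded and Lipschitz on a Hilbert space.
\end{Remark}

A \emph{single-proposal algorithm} consists of a sub-Markov kernel $R$ on $X$
and a measurable function $\gamma(x,y;t)\in[0,1]$, neither depending on the
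target. Its kernel $K_\pi$ equals $\gamma(x,y;\pi(y)/\pi(x))R(x,dy)$ off the
diagonal and leaves the remaining mass at $x$. We call the algorithm
\emph{reversible} if $K_\pi$ is $\mu$-reversible for every target. In that
case $K_\pi$ is Peskun-dominated by the Metropolis--Hastings kernel with
proposal $R$ \cite{Pes73,Tie98}.

The \emph{flux} $J$ of a rule is the off-diagonal part of
$\mu(dx)P_\pi(x,dy)$. We compare it with the flux $J_0$ obtained when each
proposal is judged as though all the others had density zero. With $e_j$ the
$j$th unit vector of $\RR^p$, these measures act on a bounded $\psi$ by
\[
J(\psi)=\sum_{j=1}^p\int\psi(q_0,q_j)\,\alpha_j(\bq;\bt^\pi)\,d\cM,\qquad
J_0(\psi)=\sum_{j=1}^p\int\psi(q_0,q_j)\,\alpha_j(\bq;t^\pi_je_j)\,d\cM.
\]
Let $I$ be an independent uniform index in $\{1,\dots,p\}$, and let
$Q(x,\cdot)$ be the law of $q_I$ given $q_0=x$. Using a regular conditional
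distribution, set
\[
a(x,y;t)=p\,\EE\bigl[\alpha_I(\bq;te_I)\mid q_0=x,\ q_I=y\bigr].
\]
This function takes values in $[0,p]$, is continuous in $t$, and does not
depend on the target. Moreover,
\begin{equation}\label{eq:J0}
J_0(dx,dy)=a\bigl(x,y;\pi(y)/\pi(x)\bigr)\,Q(x,dy)\,\mu(dx).
\end{equation}

\begin{Theorem}\label{thm:local}
For every exact one-round rule and every target, the measure $J_0$ is
symmetric. For every Borel set $H\subset X^3$ and every bounded measurable
$\psi$,
\begin{align}\label{eq:local}
|J(\psi)-J_0(\psi)|\le\sum_{\substack{j,k=1\\j\ne k}}^p\int\Bigl[
&|\psi(q_0,q_j)|\,\ind_{H^c}(q_0,q_j,q_k)
+2|\psi(q_j,q_0)|\,\ind_H(q_j,q_0,q_k)\notag\\
&+|\psi(q_j,q_k)|\,\ind_H(q_j,q_k,q_0)\Bigr]\,d\cM.
\end{align}
\end{Theorem}

Read $(x,y,z)\in H$ as the guess that $x$ is the current state. The right side
of \eqref{eq:local} then counts wrong guesses. To prove the bound, we set the
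target to zero except near $x$, near $y$, and on $\{z:(x,y,z)\in H\}$. Unless
the guess is wrong, a cloud drawn from $x$ sees the original target, while a
cloud drawn from $y$ sees zero at every proposal other than $x$. Now remove
the mass near $x$ as well. The flow into $y$ drops by $J(dx,dy)$, and the flow
out of $y$ drops by $J_0(dy,dx)$. By invariance these amounts agree.

Since $a$ can be as large as $p$, formula \eqref{eq:J0} does not yet describe
a single-proposal algorithm. The next statement produces the proposal kernel.
It expresses the fact that, from a fixed state, some target makes all the
proposals as attractive as possible simultaneously.

\begin{Proposition}\label{prop:sup}
Let $b:X^2\times[0,\infty)\to\RR$ be measurable, continuous in $t$, and
bounded on $X^2\times[0,T]$ for each $T$, with $b(x,y;0)\ge0$. Suppose that
for every target,
\begin{equation}\label{eq:hyp}
\int b\bigl(x,y;\pi(y)/\pi(x)\bigr)\,Q(x,dy)\le1
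\quad\text{for $\mu$-almost every }x.
\end{equation}
Then $\int\sup_{t\ge0}b(x,y;t)\,Q(x,dy)\le1$ for $\mu_0$-almost every $x$.
\end{Proposition}

\noindent See Appendices~\ref{app:local} and \ref{app:sup} for the proofs.

\section{Degeneracy in the Hilbert space setting}
\label{sec:hilbert}

Let $X$ be an infinite-dimensional separable Hilbert space and let
$\mu_0=N(0,\cC)$, with $\cC$ injective and of trace class. Choose an
orthonormal basis with $\cC v_i=\nu_i^2v_i$, and write
$x_i=\langle x,v_i\rangle/\nu_i$ for the whitened coordinates of $x$. The pCN
proposal \cite{CRSW13} is $Q_\rho(x,\cdot)=N(\rho x,(1-\rho^2)\cC)$.

Let $G=(G_{jk})_{0\le j,k\le p}$ be a correlation matrix with off-diagonal
entries in $(-1,1)$. It defines a cloud $\cV_G$ by $q_j=G_{0j}q_0+\zeta_j$,
where $(\zeta_1,\dots,\zeta_p)$ is centered Gaussian, independent of $q_0$,
with covariance blocks $(G_{jk}-G_{0j}G_{0k})\cC$. Each $q_j$ is then a pCN
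proposal with parameter $G_{0j}$. Under $\cM_0$, the vector $\bq$ has
covariance blocks $G_{jk}\cC$.

We call $G$ \emph{ambiguous} if there are indices $j\ne k$ and $l\ne m$ in
$\{1,\dots,p\}$ with
\begin{equation}\label{eq:amb}
(G_{0j},G_{jk},G_{0k})=(G_{0l},G_{0m},G_{lm}).
\end{equation}
This says that $(q_0,q_j,q_k)$ and $(q_l,q_0,q_m)$ have the same law under
$\cM_0$, although the current state occupies different positions in the two
triples.

\begin{Theorem}\label{thm:hilbert}
Consider the cloud $\cV_G$.
\begin{itemize}
\item[(i)] If $G$ is not ambiguous, then for every exact one-round rule there
is a reversible single-proposal algorithm such that
$P_\pi(x,\cdot)=K_\pi(x,\cdot)$ for every target and $\mu$-almost every $x$.
\item[(ii)] If $G$ is ambiguous, then some exact one-round rule does not agree
in this sense with any single-proposal algorithm.
\end{itemize}
\end{Theorem}

The reason for (i) is that infinitely many coordinates reveal the correlation
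between two points without error. This familiar source of singularity between
Gaussian measures provides a set $H$ for which the right side of
\eqref{eq:local} vanishes. The details are in Appendix~\ref{app:hilbert}.

\begin{Remark}\label{rmk:examples}
If $G_{jk}<\min(G_{0j},G_{0k})$ for all distinct $j,k\ge1$, then $G$ is not
ambiguous, because \eqref{eq:amb} would give
$G_{jk}=G_{0m}>G_{lm}=G_{0k}$. This covers independent proposals with
arbitrary parameters $\rho_j\in(0,1)$, for which $G_{jk}=\rho_j\rho_k$. It
also covers antithetic proposals in the spirit of \cite{CL07}.

If $p\ge2$, $G_{0j}=\rho$ and $G_{jk}=\tau$ for all distinct $j,k\ge1$, then
$G$ is ambiguous exactly when $\tau=\rho$. In particular, draw a preliminary
point from $Q_{\rho_1}(q_0,\cdot)$ and then a cloud around it from
$Q_{\rho_2}$, with $\rho_1,\rho_2\in(0,1)$. Every exact rule collapses unless
$\rho_1=\rho_2$, which is the choice made by mpCN \cite{GHHKM24}.
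\end{Remark}

The kernel $R$ in (i) may differ from $Q$, since a rule can favor some
directions before it looks at the target. This does not help when the relevant
directions are unknown. Define
\[
\Gap(P)=\inf_{\varphi}
\frac{\iint(\varphi(y)-\varphi(x))^2P(x,dy)\mu(dx)}
{2\operatorname{Var}_\mu(\varphi)},
\]
where $\varphi$ ranges over the nonconstant elements of $L^2(\mu)$. Let
$T_n:X\to X$ exchange the coordinates $x_i$ and $x_{n+i}$ for $1\le i\le n$.
The pCN kernel $P^{\rm pCN}_\pi$ has the same gap for all the targets
$\pi\circ T_n$.

\begin{Corollary}\label{cor:pcn}
Consider an exact one-round rule for $p$ independent proposals from $Q_\rho$,
where $\rho\in(0,1)$. For every target,
\[
\limsup_{n\to\infty}\Gap(P_{\pi\circ T_n})\le\Gap(P^{\rm pCN}_\pi).
\]
If $\alpha$ depends only on the density ratios $\bt$, then $P_\pi$ is
Peskun-dominated by $P^{\rm pCN}_\pi$ for every target.
\end{Corollary}

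\noindent The proof is in Appendix~\ref{app:pcn}.

\section{The sharp threshold in finite dimension}
\label{sec:finite}

From now on $X=\RR^d$ and $\mu_0$ is Lebesgue measure. The proposals are
independent with law $N(q_0,\sigma^2I)$, whose density we denote by
$f(q_0,\cdot)$. For independent $Z\sim N(0,1)$ and $\xi\sim N(0,I_d)$, put
\[
\Omega(s)=\Prb(|Z|>s/2),\qquad \omega_d=\EE\,\Omega(|\xi|),\qquad
\lambda=p(p-1)\,\omega_d .
\]
Then $\lambda/2$ is the expected number of ordered pairs of distinct proposals
$(q_i,q_j)$ such that $q_j$ is closer to $q_i$ than to $q_0$. The letters $c$
and $C$ denote positive universal constants.

\subsection{Collapse in Total Variation}

\begin{Theorem}\label{thm:tv}
For every $d$, $p$, $\sigma$ and every exact one-round rule, there is a
reversible single-proposal algorithm such that, for every target,
\[
\int\|P_\pi(x,\cdot)-K_\pi(x,\cdot)\|_{TV}\,\mu(dx)\le10\lambda.
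\]
Moreover, for $d\ge3$,
\begin{equation}\label{eq:omega}
c\,d^{-1/2}(4/5)^{d/2}\le\omega_d\le\sqrt{5/(d-2)}\,(4/5)^{d/2}.
\end{equation}
\end{Theorem}

Here $\|\cdot\|_{TV}$ is the supremum over events. By \eqref{eq:omega},
$\lambda$ is of order $(p/p_d)^2$ when $p\ge2$. For example, with $d=300$ and
$p=100{,}000$ the error is below $4\times10^{-5}$. The proof, in
Appendix~\ref{app:tv}, takes $H$ to be the Bayes test for the current state.

\subsection{Sharpness}

We measure performance by the expected squared jump distance. Let $\pi_m$ be
the density of $N(m,I_d)$ and define
\[
\Eff(d,p)=\sup_{\sigma>0}\ \sup_{\alpha\text{ exact}}\ \inf_{m\in\RR^d}
\iint|y-x|^2P_{\pi_m}(x,dy)\,\pi_m(x)\,dx .
\]
The infimum prevents a rule from having the mean built in. Let
$g(s)=s^2\Omega(s)$. Its maximum $g_*\approx1.3257$, attained at
$\ell_*\approx2.381$, is the limiting efficiency of optimally scaled random
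walk Metropolis \cite{RGG97}. Set
\[
g_{**}=g\bigl(\sqrt{4/5}\,\ell_*\bigr)
+\tfrac13\,g\bigl(\sqrt{6/5}\,\ell_*\bigr)\approx1.737 .
\]

\begin{Theorem}\label{thm:threshold}
There is a sequence $\epsilon_d\to0$ such that, for all $d\ge3$ and $p\ge1$,
\[
g_*+(g_{**}-g_*)\frac{\lambda}{\lambda+2}-\epsilon_d
\le\Eff(d,p)\le g_*+C\lambda .
\]
Consequently, for any sequence $p=p(d)$, we have $\Eff(d,p)\to g_*$ if and
only if $p=o(p_d)$, with $p_d$ as in \eqref{eq:pd}.
\end{Theorem}

Testing with the coordinate functions, we also obtain
$\inf_m\Gap(P_{\pi_m})\le(g_*+C\lambda)/(2d)$ for every exact rule and every
$\sigma$.

The upper bound is a weighted form of Theorem~\ref{thm:tv}. For the lower
bound, we search the cloud for a triangle that could equally well have been
generated from another of its vertices. Such triangles typically have squared
sides $\sigma^2d\,(4/5,6/5,6/5)$. On one of them we run the delayed rejection
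step of Tierney and Mira \cite{TM99}. The work lies in selecting the triangle
so that its law is exactly symmetric.

\begin{Method}[The Triangle Rule]\label{meth:triangle}
Let $\Gamma$ be the set of $(x,y,z)$ for which the entries of
$(|y-x|^2,|z-x|^2,|z-y|^2)/(\sigma^2d)$ lie within $d^{-1/8}$ of those of
$(4/5,6/5,6/5)$. Put
\[
w(x,y,z)=\ind_\Gamma(x,y,z)\Bigl(1\wedge\frac{f(y,z)}{f(x,z)}\Bigr),\qquad
N=\sum_{\substack{i,j=1\\i\ne j}}^p w(q_0,q_i,q_j),
\]
and on $\Gamma$ let $h(x,y,z)=\EE[1/N\mid q_0=x,q_1=y,q_2=z]$. Put
$\lambda'=\EE N$.
\begin{enumerate}
\item If $N>0$, choose $(i,j)$ with probability $w(q_0,q_i,q_j)/N$. Retain it
with probability $1/[(\lambda'+2)h(q_0,q_i,q_j)]$.
\item If $(i,j)$ is retained, move to $q_j$ with probability $1\wedge t_j$,
move to $q_i$ with probability $((1\wedge t_i)-t_j)_+$, and otherwise stay at
$q_0$.
\item If no pair is retained, move to $q_1$ with probability $1\wedge t_1$.
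\end{enumerate}
\end{Method}

Appendix~\ref{app:threshold} shows that the retention probability is at most
one when $d$ is large and $p\le e^{0.06d}$. The purpose of this rule is to
locate the threshold, and we do not propose it for practical use.

\section{An Exact Slingshot}
\label{sec:sling}

The slingshot \cite[Algorithm 1.1]{GHHKM26} selects $q_j$ with probability
proportional to $\pi(q_j)/f(q_0,q_j)$. It is biased for finite $p$, and its
limit kernel is $\mu$. We remove the bias by replacing the factor
$1/f(q_0,q_j)$ with a coin flip.

\begin{Method}[The Thinned Slingshot]\label{meth:sling}
Fix $L>0$ and put $\kappa=f(0,0)\exp(-dL^2/(2\sigma^2))$.
\begin{enumerate}
\item Draw $u$ uniformly from $q_0+[-L/2,L/2]^d$ and let
$W_u=u+[-L/2,L/2]^d$.
\item Keep each proposal $q_j$ independently with probability
$\kappa\ind_{W_u}(q_j)/f(q_0,q_j)$.
\item Select among $q_0$ and the kept proposals with probabilities
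proportional to $\pi$.
\end{enumerate}
\end{Method}

Inside the window, the expected weight of a proposal is $\kappa$ times its
slingshot weight. Randomly placed windows appear in slice sampling
\cite{Nea03} and in the Hamming ball sampler \cite{TY17}, and the last step is
iterated importance resampling \cite{Tje04,ADH10}. The thinning is what allows
these devices to run on a cloud centered at the current state.

\begin{Theorem}\label{thm:sling}
Method~\ref{meth:sling} is a one-round rule that is $\mu$-reversible for every
target and every $p$. If $\int\pi=1$ and $\pi(x)>0$, then
\[
\|P_\pi(x,\cdot)-\mu\|_{TV}\le
\int\min\Bigl\{1,\ \frac{|y-x|_1}{L}+\frac{\pi(x)+\pi(y)}{p\kappa}\Bigr\}
\mu(dy).
\]
For fixed $d$ and $\sigma$, with $L=\sigma\sqrt{(\log p)/d}$, the right side
tends to zero as $p\to\infty$.
\end{Theorem}

See Appendix~\ref{app:sling} for the proof. The rule commutes with
translations, and two independent draws from $N(m,I_d)$ are at mean squared
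distance $2d$. Together with Theorem~\ref{thm:threshold}, this gives
\[
\lim_{d\to\infty}\Eff(d,p)=g_*\ \text{ for every }p,\qquad
\liminf_{p\to\infty}\Eff(d,p)\ge2d\ \text{ for every }d.
\]

\section{Summary and Outlook}
\label{sec:outlook}

An exact one-round rule can combine information from several proposals only to
the extent that a proposal can be mistaken for the current state. For
independent pCN proposals in infinite dimension this never happens. For
independent random walk proposals it begins at $p\asymp p_d$. Several
questions lie beyond these results.

\begin{enumerate}
\item \underline{Efficiency above the threshold:} We do not know whether
$g_{**}$ is close to optimal just above $p_d$. Nor do we know the smallest
growth rate of $p$ for which $\Eff(d,p)$ diverges.
\item \underline{Approximate invariance:} The proof of
Theorem~\ref{thm:local} adds up many exact identities and does not tolerate
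errors in them. A trade-off between bias and efficiency would be relevant to
the original slingshot.
\item \underline{Weights and memory:} Our rules act on $X$ and keep $\mu$
itself invariant. Reweighted chains such as those of \cite{LSZ23}, and chains
that carry a cloud over to the next iteration, are not covered.
\item \underline{The transient phase:} Theorem~\ref{thm:tv} averages over
$\mu$. It leaves room for gains far out in the tails, where the density ratios
are very large.
\end{enumerate}

\appendix

\section{Rigorous Proofs}
\label{app}

Throughout, $\cA$ is a countable algebra that generates the Borel sets of $X$,
separates points, and contains a sequence of sets of finite $\mu_0$-measure
increasing to $X$.

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Fix a target $\pi$. For $T\subset\{0,\dots,p\}$ with $0\in T$, let
\[
\alpha_k^T(\bq)=\alpha_k\bigl(\bq;(t_i^\pi\ind_{i\in T})_{i=1}^p\bigr),
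\qquad k=0,\dots,p.
\]
If $0\notin T$, set $\alpha_k^T=\delta_{k0}$. For a Borel set $A$, write
$T(A)=\{i:q_i\in A\}$, which depends on $\bq$. Exactness for the target
$\pi\ind_A$ says that
\begin{equation}\label{eq:inv}
\int\sum_{k=0}^p\ind_D(q_k)\bigl(\alpha_k^{T(A)}-\delta_{k0}\bigr)\,d\cM=0
\quad\text{for every Borel set }D.
\end{equation}
The identity is trivially true when $\mu(A)=0$.

\medskip\noindent\emph{Step 1: no moves to points of density zero.}
Taking $D=A^c$ in \eqref{eq:inv} shows that, almost surely,
$\alpha_k^{T(A)}=0$ whenever $0\in T(A)$ and $k\notin T(A)$. This holds for
all $A\in\cA$ outside a single null set. When the $q_i$ are distinct, every
$T$ equals $T(A)$ for some $A\in\cA$. Hence, $\cM$-almost surely,
\begin{equation}\label{eq:zero}
\alpha_0^{\{0\}}=1,\qquad
\alpha_0^{\{0,i\}}=1-\alpha_i^{\{0,i\}}\quad(i=1,\dots,p).
\end{equation}

\medskip\noindent\emph{Step 2: localization.}
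For distinct $i,k\in\{0,\dots,p\}$, let
$S_{ik}=\{l\notin\{i,k\}:(q_i,q_k,q_l)\in H\}$. We claim that
\begin{equation}\label{eq:key}
\int\sum_{\substack{i,k=0\\i\ne k}}^p\psi(q_i,q_k)
\Bigl(\alpha_k^{S_{ik}\cup\{i,k\}}-\alpha_k^{S_{ik}\cup\{k\}}\Bigr)d\cM=0 .
\end{equation}
Let $\cP_n$ be the finite partition generated by the first $n$ members of
$\cA$. Suppose first that, for some $n_0$, both $\psi$ and $\ind_H$ are
constant on products of cells of $\cP_{n_0}$. Let $n\ge n_0$. For distinct
cells $E,D\in\cP_n$, let $B_{ED}$ be the union of the cells
$F\in\cP_n\setminus\{E,D\}$ such that $E\times D\times F\subset H$.

Apply \eqref{eq:inv} with $A=B_{ED}\cup E\cup D$ and with $A=B_{ED}\cup D$,
and subtract. Multiply by the value $\psi(E,D)$ of $\psi$ on $E\times D$ and
sum over the pairs of cells. We obtain $\int\Psi_n\,d\cM=0$, where
\[
\Psi_n(\bq)=\sum_{E\ne D}\psi(E,D)\sum_{k=0}^p\ind_D(q_k)
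\Bigl(\alpha_k^{T(B_{ED}\cup E\cup D)}-\alpha_k^{T(B_{ED}\cup D)}\Bigr).
\]
The inner sum lies in $[-1,1]$. It vanishes unless each of $E$ and $D$
contains one of $q_0,\dots,q_p$. Hence $|\Psi_n|\le p(p+1)\|\psi\|_\infty$.
For almost every $\bq$, the $p+1$ points lie in different cells once $n$ is
large, and then $\Psi_n(\bq)$ equals the integrand of \eqref{eq:key}.
Dominated convergence proves \eqref{eq:key} in this case.

In general, approximate $\psi$ by uniformly bounded functions of this form, in
$L^1$ of the sum of the laws of the pairs $(q_i,q_k)$. Approximate $H$ by sets
of this form, in measure for the sum of the laws of the triples
$(q_i,q_k,q_l)$. The integrands are uniformly bounded and converge in
$\cM$-probability, so \eqref{eq:key} follows.

\medskip\noindent\emph{Step 3: conclusion.}
Write \eqref{eq:key} as $I_1+I_2+I_3=0$, where the three terms collect the
cases $i=0$, $k=0$ and $i,k\ge1$, respectively.

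If $i=0$, the bracket equals $\alpha_k^{S_{0k}\cup\{0,k\}}$. This is
$\alpha_k(\bq;\bt^\pi)$ unless $(q_0,q_k,q_l)\notin H$ for some
$l\notin\{0,k\}$. Thus $|I_1-J(\psi)|$ is bounded by the first of the three
contributions in \eqref{eq:local}.

If $k=0$, the bracket lies in $[-1,1]$. By \eqref{eq:zero} it equals
$-\alpha_i^{\{0,i\}}$ when $S_{i0}=\emptyset$. Writing
$\psi^\perp(x,y)=\psi(y,x)$, we see that $|I_2+J_0(\psi^\perp)|$ is bounded by
the second contribution.

If $i,k\ge1$, the bracket lies in $[-1,1]$ and vanishes unless $0\in S_{ik}$.
Thus $|I_3|$ is bounded by the third contribution.

This proves \eqref{eq:local} with $J_0(\psi^\perp)$ in place of $J_0(\psi)$.
Finally, apply \eqref{eq:key} with $H=\emptyset$. Then $I_1=J_0(\psi)$,
$I_2=-J_0(\psi^\perp)$ and $I_3=0$, so $J_0$ is symmetric. \qed

\subsection{Proof of Proposition~\ref{prop:sup}}
\label{app:sup}

Let $\mathcal D$ be the countable family of targets that are $\cA$-simple and
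take rational values. For $\mu_0$-almost every $x$ we have $Q(x,\{x\})=0$, and
\eqref{eq:hyp} holds at $x$ for every $\pi\in\mathcal D$ with $\pi(x)>0$. We
may also assume that $x$ belongs to no $\mu_0$-null member of $\cA$. Fix such
an $x$ and rationals $s_1,\dots,s_n\ge0$. Let $\theta(y)$ be the first $s_i$
that maximizes $b(x,y;s_i)$.

Approximate the level sets of $\theta$ in $Q(x,\cdot)$-measure by disjoint
members of $\cA$ of finite $\mu_0$-measure. Reset the resulting simple
function to $1$ on a member of $\cA$ that contains $x$, has finite
$\mu_0$-measure and has small $Q(x,\cdot)$-measure. In this way we obtain
$\pi_k\in\mathcal D$ with values in $\{0,1,s_1,\dots,s_n\}$ such that
$\pi_k(x)=1$ and $Q(x,\{\pi_k\ne\theta\})\to0$. By \eqref{eq:hyp} and
boundedness,
\[
\int\max_{i\le n}b(x,y;s_i)\,Q(x,dy)
=\lim_{k\to\infty}\int b(x,y;\pi_k(y))\,Q(x,dy)\le1 .
\]
Now let $(s_i)$ enumerate the nonnegative rationals, starting with $0$.
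Monotone convergence and continuity in $t$ give the result. \qed

\subsection{Proof of Theorem~\ref{thm:hilbert}}
\label{app:hilbert}

(i) Let $\varrho(x,y)=\lim_n n^{-1}\sum_{i\le n}x_iy_i$ when the limit exists
in $\RR$, and let $\varrho(x,y)=2$ otherwise. Under $\cM_0$, the vectors of
$i$th coordinates of $(q_0,\dots,q_p)$ are i.i.d.\ with law $N(0,G)$. By the
strong law of large numbers, $\varrho(q_j,q_k)=G_{jk}$ almost surely under
$\cM_0$, and hence under $\cM$. Set
\[
\mathcal T=\{(G_{0l},G_{0m},G_{lm}):l,m\ge1,\ l\ne m\},\qquad
H=\{(x,y,z):(\varrho(x,y),\varrho(x,z),\varrho(y,z))\in\mathcal T\}.
\]
Let $j,k\ge1$ be distinct. Almost surely $(q_0,q_j,q_k)\in H$. Since $G$ is
not ambiguous, almost surely $(q_j,q_0,q_k)\notin H$. Since $H$ is symmetric
in its last two arguments, also $(q_j,q_k,q_0)\notin H$. By
Theorem~\ref{thm:local}, $J=J_0$ for every target, and this measure is
symmetric.

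By \eqref{eq:J0}, for $\mu$-almost every $x$ the off-diagonal part of
$P_\pi(x,\cdot)$ is $a(x,y;\pi(y)/\pi(x))Q(x,dy)$. Its mass is at most one, so
Proposition~\ref{prop:sup} applies to $b=a$. Put
\[
r(x,y)=\sup_{t\ge0}a(x,y;t)\in[0,p],\qquad R(x,dy)=r(x,y)Q(x,dy),\qquad
\gamma=a/r,
\]
with $0/0=0$ and with $R(x,\cdot)=0$ on the exceptional $\mu_0$-null set. This
is a single-proposal algorithm with $K_\pi(x,\cdot)=P_\pi(x,\cdot)$ for
$\mu$-almost every $x$. It is reversible because its flux is $J_0$.

(ii) Take indices as in \eqref{eq:amb} and toss a fair coin. On heads, move to
$q_j$ with probability $t_j/(1+t_j+t_k)$. On tails, move to $q_l$ with
probability $t_l/(1+t_l+t_m)$. Otherwise stay at $q_0$. Let $\Lambda$ be the
common law of $(q_0,q_j,q_k)$ and $(q_l,q_0,q_m)$ under $\cM_0$. Then
\begin{equation}\label{eq:ambflux}
\Bigl(\int\pi\,d\mu_0\Bigr)J(\psi)=\int\frac{\psi(x,y)+\psi(y,x)}2\,
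\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)+\pi(z)}\,\Lambda(dx,dy,dz).
\end{equation}
Thus $J$ is symmetric and the rule is exact.

The three points are almost surely distinct, so
$\Lambda(A\times A\times A^c)>0$ for some $A\in\cA$. Take
$\psi=\ind_{A\times A}$. The values of \eqref{eq:ambflux} for $\pi=\ind_A$ and
for $\pi\equiv1$ differ by $\frac16\Lambda(A\times A\times A^c)$. For a
single-proposal algorithm they would agree, since both targets have density
ratio $1$ on $A\times A$. \qed

\subsection{Proof of Corollary~\ref{cor:pcn}}
\label{app:pcn}

By Remark~\ref{rmk:examples}, Theorem~\ref{thm:hilbert}(i) applies. Let $r$ be
as in its proof, and let $\eta(dx,dy)=\mu_0(dx)Q_\rho(x,dy)$. The measure
$\eta$ is symmetric, and $\int r\,d\eta\le1$. Normalize targets so that
$\int\pi\,d\mu_0=1$. Since $J$ is symmetric and $J\le\pi(x)r(x,y)\,\eta$,
\begin{equation}\label{eq:pesk}
\frac{dJ}{d\eta}(x,y)\le\min\{\pi(x)r(x,y),\ \pi(y)r(y,x)\}.
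\end{equation}
If $\alpha$ depends only on $\bt$, then $a(x,y;t)=\sum_{j\ge1}\alpha_j(te_j)$.
In that case $r$ is a constant, which is at most one. The right side of
\eqref{eq:pesk} is then at most $\pi(x)\wedge\pi(y)$, the flux density of pCN.
This proves the second assertion.

For the first, note that under $\eta$ the pairs $(x_i,y_i)$ are i.i.d. It
follows that for $F\in L^1(\eta)$,
\begin{equation}\label{eq:mix}
\int F(T_nx,T_ny)\,r(x,y)\,d\eta\longrightarrow\int F\,d\eta\int r\,d\eta .
\end{equation}
Indeed, the two sides are equal for large $n$ when $F$ and $r$ depend on
finitely many coordinates. The general case follows by $L^1$ approximation,
because $r$ is bounded. The same limit holds with $r(y,x)$ in place of
$r(x,y)$.

Given $\varphi\in L^2(\mu)$, let
$F=(\varphi(y)-\varphi(x))^2(\pi(x)\wedge\pi(y))$, which lies in $L^1(\eta)$.
Write $F=F_1+F_2$ with $F_1=F\ind_{\pi(x)\le\pi(y)}$. Apply \eqref{eq:pesk} to
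the flux $J_n$ of the target $\pi\circ T_n$ to get
\[
\int(\varphi(T_ny)-\varphi(T_nx))^2\,dJ_n\le
\int\bigl[F_1(T_nx,T_ny)\,r(x,y)+F_2(T_nx,T_ny)\,r(y,x)\bigr]d\eta .
\]
By \eqref{eq:mix}, the upper limit is at most $\int F\,d\eta$. The variance of
$\varphi\circ T_n$ under $(\pi\circ T_n)\mu_0$ is
$\operatorname{Var}_\mu(\varphi)$. Divide by twice this variance and take the
infimum over $\varphi$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}
\label{app:tv}

\emph{Step 1: Gaussian overlaps.}
Let $x\ne y$, $s=|y-x|/\sigma$ and $u,v>0$. Put $\bar x=(x+y)/2$ and
$Z(z)=\langle z-\bar x,y-x\rangle/(\sigma|y-x|)$. Then
$f(y,z)/f(x,z)=e^{sZ(z)}$ and $\sqrt{f(x,z)f(y,z)}=e^{-s^2/8}f(\bar x,z)$.
Therefore
\begin{equation}\label{eq:min}
uf(x,z)\wedge vf(y,z)
=\sqrt{uv}\;e^{-s^2/8}\,e^{-|\log(v/u)+sZ(z)|/2}\,f(\bar x,z).
\end{equation}
Under $f(\bar x,\cdot)$, the variable $Z(z)$ is standard normal. The function
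$\theta\mapsto\EE e^{-|\theta+sZ|/2}$ is a convolution of two even log-concave
functions, so it is largest at $\theta=0$. For $u=v=1$, the left side of
\eqref{eq:min} integrates to $\Omega(s)$. Hence, for all $u,v\ge0$,
\begin{equation}\label{eq:overlap}
\int uf(x,z)\wedge vf(y,z)\,dz\le\sqrt{uv}\,\Omega(s),\qquad
\Omega(s)=e^{-s^2/8}\,\EE e^{-s|Z|/2}\le\frac2s\,e^{-s^2/8}.
\end{equation}
The last inequality uses $\EE e^{-\theta|Z|}\le1/\theta$.

For $\theta>0$ and $F\ge0$, a change of variables gives
\begin{equation}\label{eq:tilt}
\EE\bigl[e^{-(\theta-1)|\xi|^2/2}F(|\xi|)\bigr]
=\theta^{-d/2}\,\EE F(|\xi|/\sqrt\theta).
\end{equation}
With $\theta=5/4$ we find $\omega_d=(4/5)^{d/2}\,\EE e^{-|\xi||Z|/\sqrt5}$.
This expectation is at most $\sqrt5\,\EE|\xi|^{-1}\le\sqrt{5/(d-2)}$. By
Jensen's inequality in $|\xi|$, it is at least
$\EE e^{-\sqrt{d/5}|Z|}\ge cd^{-1/2}$. This proves \eqref{eq:omega}.

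\medskip\noindent\emph{Step 2: comparison of $J$ with $J_0$.}
Normalize $\pi$, put $n=p(p-1)$, and write $J(x,y)$ and $J_0(x,y)$ for the
Lebesgue densities of the fluxes. For a triple $(x,y,z)$, let
\[
w_x=\pi(x)f(x,y)f(x,z),\quad w_y=\pi(y)f(y,x)f(y,z),\quad
w_z=\pi(z)f(z,x)f(z,y),
\]
and take $H=\{w_x>\max(w_y,w_z)\}$. The three triples in \eqref{eq:local} have
densities $w_x$, $w_y$ and $w_z$, respectively. Moreover,
\[
w_x\ind_{H^c}\le w_x\wedge w_y+w_x\wedge w_z,\qquad
w_y\ind_H\le w_x\wedge w_y,\qquad w_z\ind_H\le w_x\wedge w_z .
\]
Theorem~\ref{thm:local} therefore gives, almost everywhere,
\begin{equation}\label{eq:e0}
|J(x,y)-J_0(x,y)|\le\varepsilon_0(x,y)
:=n\int\bigl[3(w_x\wedge w_y)+2(w_x\wedge w_z)\bigr]dz .
\end{equation}
Define
\[
\varepsilon_1(x,y)=5n\sqrt{\pi(x)\pi(y)}\,f(x,y)\,\Omega(|y-x|/\sigma).
\]
Integrate \eqref{eq:e0} in $y$, exchange $y$ and $z$ in the second term, and
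use \eqref{eq:overlap}. This gives the first of the inequalities
\begin{equation}\label{eq:e1}
\int\varepsilon_0(x,y)\,dy\le\int\varepsilon_1(x,y)\,dy,\qquad
\iint\varepsilon_1\le5\lambda .
\end{equation}
The second follows from $\sqrt{\pi(x)\pi(y)}\le(\pi(x)+\pi(y))/2$.

\medskip\noindent\emph{Step 3: the single-proposal algorithm.}
Since $\int J(x,y)\,dy\le\pi(x)$, we obtain from \eqref{eq:e0} and
\eqref{eq:e1} that $\int(J_0-\varepsilon_1)(x,y)\,dy\le\pi(x)$ for almost
every $x$. After division by $\pi(x)$, this is \eqref{eq:hyp} for
\[
b(x,y;t)=a(x,y;t)-5n\sqrt t\;\Omega(|y-x|/\sigma).
\]
Let $r=\sup_tb\in[0,p]$. By Proposition~\ref{prop:sup},
$R(x,dy)=r(x,y)f(x,y)\,dy$ is sub-Markov once we set $r(x,\cdot)=0$ on a null
set of $x$. With $t=\pi(y)/\pi(x)$, define
\begin{equation}\label{eq:J1}
J_1(x,y)=f(x,y)\min\bigl\{\pi(x)a(x,y;t),\ \pi(y)a(y,x;1/t),\
\pi(x)r(x,y),\ \pi(y)r(y,x)\bigr\},
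\end{equation}
and let $J_1=0$ where $\pi(x)\pi(y)=0$. This function is symmetric. It has the
form $\pi(x)f(x,y)r(x,y)\gamma(x,y;t)$, with $\gamma\in[0,1]$ independent of
the target. Hence it is the flux of a reversible single-proposal algorithm.

Because $J_0$ is symmetric, it vanishes almost everywhere on
$\{\pi(x)\pi(y)=0\}$. Elsewhere, each of the first two entries of the minimum
equals $J_0/f$ almost everywhere. The definition of $r$ gives
$J_0\le f\,\pi(x)r(x,y)+\varepsilon_1$. By symmetry, also
$J_0\le f\,\pi(y)r(y,x)+\varepsilon_1$. Thus $0\le J_0-J_1\le\varepsilon_1$,
and
\begin{equation}\label{eq:JJ1}
|J-J_1|\le\varepsilon_0+\varepsilon_1 .
\end{equation}
The total variation distance between $P_\pi(x,\cdot)$ and $K_\pi(x,\cdot)$ is
at most the $L^1$ distance between their off-diagonal densities. Its
$\mu$-average is therefore at most $\iint|J-J_1|\le10\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
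\label{app:threshold}

\emph{Upper bound.} Fix $\sigma$ and an exact rule, and use the notation of
Appendix~\ref{app:tv} with $\pi=\pi_m$. By \eqref{eq:J1} and \eqref{eq:JJ1},
the expected squared jump distance is at most $U(m)+V(m)$, where
\begin{align*}
U(m)&=\iint|y-x|^2f(x,y)\min\{\pi_m(x)r(x,y),\ \pi_m(y)r(y,x)\}\,dx\,dy,\\
V(m)&=\iint|y-x|^2(\varepsilon_0+\varepsilon_1)(x,y)\,dx\,dy .
\end{align*}

The function $r$ does not depend on $m$. Average over $m\sim N(0,\tau^2I)$ and
put $\beta=\tau^2/(1+\tau^2)$. If $x\sim\pi_m$, then $x$ has some marginal
density $\chi$, and $m$ given $x$ has law $N(\beta x,\beta I)$. Apply
\eqref{eq:overlap} in the variable $m$, and then the arithmetic--geometric
mean inequality. This gives
\[
\EE\,U(m)\le\iint|y-x|^2\,\Omega(\sqrt\beta\,|y-x|)\,
\frac{\chi(x)r(x,y)+\chi(y)r(y,x)}2\,f(x,y)\,dx\,dy\le\frac{g_*}{\beta},
\]
because $R$ is sub-Markov. Letting $\tau\to\infty$, we get
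$\inf_mU(m)\le g_*$.

It remains to show that $V(m)\le C\lambda$, uniformly in $m$ and $\sigma$.
Exchanging $y$ and $z$ in the second term of $\varepsilon_0$ gives
\[
\iint|y-x|^2\varepsilon_0
=n\iiint(w_x\wedge w_y)\bigl(3|y-x|^2+2|z-x|^2\bigr)\,dz\,dy\,dx .
\]
Use \eqref{eq:min} with $u=\pi_m(x)$ and $v=\pi_m(y)$. Under
$f(\bar x,\cdot)$, the conditional mean of $|z-x|^2$ given $Z(z)$ is
$\sigma^2((s/2+Z(z))^2+d-1)$. Also
$\EE[(1+Z^2)e^{-|\theta+sZ|/2}]\le C/s$ for every $\theta\in\RR$, because
$(1+\zeta^2)e^{-\zeta^2/2}$ is bounded on $\RR$. Hence the integral in $z$ is
at most
\[
C\sigma^2\sqrt{\pi_m(x)\pi_m(y)}\;f(x,y)\,e^{-s^2/8}\,(d/s+s).
\]
By \eqref{eq:overlap}, $n$ times this expression also bounds
$|y-x|^2\varepsilon_1(x,y)$.

Substitute $y=x+\sigma\xi$ and use
$\int\sqrt{\pi_m(x)\pi_m(x+\sigma\xi)}\,dx=e^{-\sigma^2|\xi|^2/8}$. By
\eqref{eq:tilt} with $\theta=(5+\sigma^2)/4$,
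\[
V(m)\le Cn\sigma^2\,
\EE\Bigl[e^{-(1+\sigma^2)|\xi|^2/8}\Bigl(\frac d{|\xi|}+|\xi|\Bigr)\Bigr]
\le Cn\sigma^2\sqrt d\;\theta^{-(d-1)/2}.
\]
For $d\ge3$, Bernoulli's inequality gives
$(1+\sigma^2/5)^{(d-1)/2}\ge(d-1)\sigma^2/10$. Therefore
$V(m)\le Cn\,d^{-1/2}(4/5)^{d/2}$, and this is at most $C\lambda$ by
\eqref{eq:omega}.

\medskip\noindent\emph{Lower bound.} We use Method~\ref{meth:triangle} with
$\sigma=\ell_*/\sqrt d$ and $d$ large. We may assume that $p\le e^{0.06d}$.
Indeed, a rule can ignore surplus proposals, and $\lambda\to\infty$ for
$p=\lfloor e^{0.06d}\rfloor$ because $\frac12\log\frac54<0.12$. All the $o(1)$
terms below are uniform in $p$.

\medskip\noindent\emph{Step 1: the mass of the triangles.} Let
\[
\Theta(x,y,z)=f(x,y)f(x,z)\,w(x,y,z)
=\ind_\Gamma(x,y,z)\,f(x,y)\,\bigl(f(x,z)\wedge f(y,z)\bigr).
\]
This function is symmetric in $(x,y)$ and invariant under isometries of
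$\RR^d$. We have $\lambda'=p(p-1)\omega_d'$, where
$\omega_d'=\iint\Theta\,dy\,dz$. Without the indicator, this integral would
equal $\omega_d$.

By \eqref{eq:min}, the product $f(x,y)(f(x,z)\wedge f(y,z))$ is at most
$(4/5)^{d/2}$ times the probability density under which
$y-x\sim N(0,\frac45\sigma^2I)$ and $z-\bar x\sim N(0,\sigma^2I)$ are
independent. Under that density, both $z-x$ and $z-y$ have law
$N(0,\frac65\sigma^2I)$. By Chebyshev's inequality, $\Gamma^c$ has probability
$O(d^{-3/4})$. Comparing with \eqref{eq:omega}, we conclude that
$\omega_d'/\omega_d\to1$. Hence
\begin{equation}\label{eq:lam}
\frac{\lambda'}{\lambda'+2}=\frac{\lambda}{\lambda+2}+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the rule is well defined.} Let $p\ge2$, and
condition on $(q_0,q_1,q_2)=(x,y,z)\in\Gamma$. We bound the conditional mean
of $N$. The pair $(1,2)$ contributes at most $1$. The pairs that avoid
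$\{1,2\}$ contribute at most $\lambda'$ in total. The pairs $(2,j)$ and
$(i,1)$ contribute nothing, because the intervals around $4/5$ and $6/5$ are
disjoint for large $d$.

For the remaining pairs, use $1\wedge t\le\sqrt t$. If $i,j\ge3$ and $d$ is
large, then
\begin{align*}
\EE\,w(x,y,q_j)&\le e^{-|y-x|^2/(8\sigma^2)}\le e^{-0.09d},\\
\EE\,w(x,q_i,z)&\le
\EE\,e^{\langle\xi,z-x\rangle/(2\sigma)-|\xi|^2/4}
=(2/3)^{d/2}\,e^{|z-x|^2/(12\sigma^2)}\le e^{-0.09d}.
\end{align*}
The conditional mean of $N$ is thus at most
$1+\lambda'+2pe^{-0.09d}\le\lambda'+2$. Jensen's inequality gives
$h\ge1/(\lambda'+2)$ on $\Gamma$. Also $h\le1/w<\infty$ there. So the
retention probability lies in $(0,1]$.

\medskip\noindent\emph{Step 3: the rule is exact.} Given $q_0=x$, the
positions $(y,z)$ of the chosen pair have sub-probability density
$p(p-1)\Theta h$. The positions of the retained pair therefore have density
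\[
\bar\Theta(x,y,z)=\frac{p(p-1)}{\lambda'+2}\,\Theta(x,y,z),
\]
whose mass is $\lambda'/(\lambda'+2)$. The two move probabilities in item 2 of
Method~\ref{meth:triangle} add up to at most one and are continuous in $\bt$.
The corresponding flux densities are
\[
(\pi(x)\wedge\pi(z))\int\bar\Theta(x,y,z)\,dy\qquad\text{and}\qquad
\int\bigl((\pi(x)\wedge\pi(y))-\pi(z)\bigr)_+\bar\Theta(x,y,z)\,dz .
\]
The first is symmetric in $(x,z)$, because its integral factor depends only on
$|z-x|$. The second is symmetric in $(x,y)$.

On the event that no pair is retained, the law of $q_1-q_0$ is rotation
invariant and depends on neither $q_0$ nor the target. So item 3 also
contributes a symmetric flux. The rule is thus reversible for every target.

\medskip\noindent\emph{Step 4: its efficiency.} Let $q_0\sim\pi_m$. The
increments $q_j-q_0$ and the choice of the retained pair are independent of
$q_0$. For a fixed vector $v$,
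\[
\EE\bigl[1\wedge(\pi_m(q_0+v)/\pi_m(q_0))\bigr]=\Omega(|v|).
\]
Condition on a retained pair with increments $u=q_i-q_0$ and $v=q_j-q_0$.
Since $((1\wedge t_i)-t_j)_+\ge(1\wedge t_i)-(1\wedge t_j)$, the expected
squared jump is at least
\[
|v|^2\Omega(|v|)+|u|^2\bigl(\Omega(|u|)-\Omega(|v|)\bigr)=g_{**}+o(1).
\]
Here we used that $|u|^2\to\frac45\ell_*^2$ and $|v|^2\to\frac65\ell_*^2$
uniformly on $\Gamma$.

The event that no pair is retained contributes the expectation of
$g(|q_1-q_0|)$ over that event. The function $g$ is bounded and continuous,
and $|q_1-q_0|\to\ell_*$ in probability. This contribution is therefore
$2g_*/(\lambda'+2)+o(1)$. Adding the two parts and using \eqref{eq:lam} proves
the lower bound.

Finally, by \eqref{eq:omega}, $\lambda\to0$ if and only if $p/p_d\to0$. Since
$g_{**}>g_*$, the two bounds give the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:sling}}
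\label{app:sling}

Two points $x,y$ of the same window satisfy $|y-x|^2\le dL^2$, so
$f(x,y)\ge\kappa$ and the thinning probabilities are at most one. If $B_j$
indicates that $q_j$ is kept, then
$\alpha_j(\bq;\bt)=\EE[B_jt_j/(1+\sum_iB_it_i)\mid\bq]$. This is continuous in
$\bt$, so the method is a one-round rule.

Normalize $\pi$. Given $q_0=x$ and $u$, each proposal is independently kept
and located in $dy$ with probability $\kappa\ind_{W_u}(y)\,dy$. This does not
depend on $x$. Hence the law of $S_u=\sum_{i\ge2}B_i\pi(q_i)$ depends only on
$u$, and the flux density is
\[
J(x,y)=\frac{p\kappa}{L^d}\int\ind_{W_u}(x)\ind_{W_u}(y)\,
\EE\Bigl[\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)+S_u}\Bigr]du .
\]
This is symmetric, which proves reversibility.

We have $\EE S_u=(p-1)\kappa\,\mu(W_u)\le p\kappa$, and
\[
L^{-d}\int\ind_{W_u}(x)\ind_{W_u}(y)\,du
=\prod_{i=1}^d\Bigl(1-\frac{|y_i-x_i|}L\Bigr)_+
\ge\Bigl(1-\frac{|y-x|_1}{L}\Bigr)_+ .
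\]
By Jensen's inequality,
\[
\frac{J(x,y)}{\pi(x)}\ge\pi(y)\Bigl(1-\frac{|y-x|_1}L\Bigr)_+
\frac{p\kappa}{\pi(x)+\pi(y)+p\kappa}
\ge\pi(y)\Bigl(1-\frac{|y-x|_1}L-\frac{\pi(x)+\pi(y)}{p\kappa}\Bigr)_+ .
\]
The stated bound follows, since
$\|P_\pi(x,\cdot)-\mu\|_{TV}=\int(\pi(y)-J(x,y)/\pi(x))_+\,dy$.

For $L=\sigma\sqrt{(\log p)/d}$ we have $L\to\infty$ and
$p\kappa=f(0,0)\sqrt p\to\infty$. Dominated convergence completes the proof.
\qed

\end{document}
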